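# Multiscale Undersmoothed Entropy Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We construct an estimator of the differential entropy that uses all dyadic bin widths at once and has no tuning parameter. Let $p$ be any density on the unit cube, in any dimension, with $E\log_+^4p(X)<\infty$. The root mean-square error from $N$ samples is at most a constant times $\varepsilon_k(p)+k/(N\log(e+k^2/N))$ for every $k\le N^2$, plus a moment-dependent term of order $N^{-1/2}$. Here $\varepsilon_k(p)$ is the error of the best approximation to $p$ with $k$ uneven dyadic splits, whose positions are unknown. For $1\le k\le N/\log N$ this bound is minimax optimal among densities bounded by two. In one dimension the same estimator is, density by density, as accurate as any circular sample-spacing estimator given $N\log N$ samples, up to a constant factor and a term of order $N^{-1/2+\eta}$, for any fixed $\eta>0$. It also attains the minimax rate for bounded densities with $k$ monotone pieces, which we show to be $k\log(N/k)/(N\log N)$ when $N^{1/2+\eta}\le k\le N/\log^2N$.**

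***Index Terms*—Adaptive estimation, bias, differential entropy, minimax bounds, oracle inequality, sample spacings.**

## I. Introduction

Estimating the entropy of a distribution can take fewer samples than estimating the distribution. For a histogram with $k$ bins, Paninski showed that $o(k)$ samples suffice [15], [16]. The exact order is $k/\log k$ [19], and the minimax error from $N\gtrsim k/\log k$ samples is of order $k/(N\log k)+(\log k)/\sqrt N$ [10], [20]. On discrete alphabets, a comparable gain over the plug-in estimator is available distribution by distribution [7], [8].

Paninski and Yajima [17] carried the first of these results to the differential entropy. They estimated the entropy of a kernel-smoothed density with a kernel as narrow as $1/N$. Their bound leaves out the smoothing error, and the width is the same everywhere. On a sawtooth density their estimator beats the sample-spacing estimators [1], but they note that spacings, whose effective width varies from place to place, can win on unbounded densities.

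Later work retains this division. Han, Jiao, Weissman, and Wu [6] obtained the exact minimax rate on Lipschitz balls, including a logarithmic gain, with one bandwidth chosen from the known smoothness. Nearest-neighbor estimators adapt locally. They are minimax up to logarithmic factors on Hölder balls of smoothness at most two [9], and weighted versions are efficient under stronger assumptions [2].

We show that local adaptation and the logarithmic gain can be had together. The main result (Theorem 4) bounds the full error, smoothing error included, for every density on the cube with a finite fourth logarithmic moment. The estimator is compared with an oracle that knows $p$ and approximates it using the $k$ most informative dyadic splits. Once $k\ge N^{1/2+\eta}$, each split costs only $O(1/(N\log N))$, the same as a known bin. The corresponding bounds for density estimation pay $(\log N)/N$ per split [11]. Theorem 7 gives a matching lower bound for $k\le N/\log N$.

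Section III returns to the comparison in [17], in one dimension. The new estimator matches spacing estimators that are given $N\log N$ samples, up to a constant factor and a nearly parametric term. It is also minimax for irregular sawtooth densities over a wide range of tooth counts.

Several ingredients are borrowed. Oracle inequalities of this form originate in [4], and the factorization of a density into splits is used in [11]. Unbiased estimation of a smooth substitute for $x\log x$ goes back to [10], [15], [20], and our damped series is related to that of [14]. The lower bounds use moment matching as in [19]–[21]. A factor analogous to $\log(k^2/N)$ occurs for sparse Gaussian means [3]. The new step is to estimate every split from below, with no bias at even splits. These estimates can be summed over all scales, so the splits never have to be selected.

## II. Main Results

We observe $N\ge3$ independent samples from a law $P$ with density $p$ on $[0,1)^d$, and wish to estimate $H(p)=-\int p\log p$. We assume that

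$$v=v(p)=1+\int p\,(\log_+p)^4<\infty .$$

Then $-v^{1/4}\le H(p)\le0$. We write $\|\xi\|_q=(E|\xi|^q)^{1/q}$. The letters $C,c$ denote positive absolute constants, independent of $d$.

The cube is the cell of level $0$. A cell $A$ of level $j$ is bisected along coordinate $1+(j\bmod d)$ into two cells $A_0,A_1$ of level $j+1$. Let $p_j$ be the histogram of $p$ on the $2^j$ cells of level $j$. With $f(x)=x\log x$, define the *gain* of a split by

$$\delta_A=f(P(A_0))+f(P(A_1))-2f(P(A)/2)\ge0 .$$

The gains at level $j$ sum to $H(p_j)-H(p_{j+1})$. Since $H(p_j)\downarrow H(p)$,

$$H(p)=-\sum_A\delta_A .$$

Let $\varepsilon_k(p)$ be the sum of all but the $k$ largest gains. By the chain rule, this is the least Kullback–Leibler divergence from $p$ to a density that divides its mass unevenly in at most $k$ cells.

For a set $S$ of volume $|S|$ we also use

$$\operatorname{Ent}(S)=\int_Sp\log\frac{p\,|S|}{P(S)}=\inf_{z>0}\int_S\Big(p\log\frac pz-p+z\Big).$$

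The last integrand is nonnegative. Hence $\sum_i\operatorname{Ent}(S_i)\le\operatorname{Ent}(S)$ for disjoint subsets $S_i$ of $S$. For a cell, $\operatorname{Ent}(A)=\sum_{A'\subseteq A}\delta_{A'}$.

We begin with the substitute for $f$.

*Lemma 1 (Coefficients):* For $L\ge1$ define $a_i=a_i(L)$ and $\kappa_L$ by

$$\kappa_L(\lambda)=e^{-\lambda}\left(\frac{\sin(\sqrt{L\lambda}/32)}{\sqrt{L\lambda}/32}\right)^{8}=e^{-\lambda}\sum_{i\ge0}a_i\frac{\lambda^i}{i!}.$$

Let $g_L(0)=0$ and

$$g_L(i+1)-g_L(i)=u_L(i)\equiv\sum_{r=1}^i\frac{1-a_r}{r}.$$

Then

$$0\le\kappa_L(\lambda)\le\min\{1,\,C(1+L\lambda)^{-4}\},\qquad \sum_i2^i|a_i|\le e^{L/16},$$

and $F(\lambda)=E\,g_L(\operatorname{Poi}(\lambda))$ satisfies $F''(\lambda)=(1-\kappa_L(\lambda))/\lambda$.

*Proof:* The bounds on $\kappa_L$ are immediate. Let $U$ be a sum of eight independent uniform variables on $[-1/32,1/32]$. The eighth power above equals $E\cos(U\sqrt{L\lambda})$, so

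$$a_i=(-L)^i\,E[U^{2i}]\,\frac{i!}{(2i)!}.$$

Since $|U|\le1/4$ and $(2i)!\ge2^i(i!)^2$, we have $2^i|a_i|\le(L/16)^i/i!$.

Differentiating a Poisson expectation takes a forward difference. With $K\sim\operatorname{Poi}(\lambda)$ and $a_0=1$, this gives

$$F''(\lambda)=E\frac{1-a_{K+1}}{K+1}=\frac{E(1-a_K)}{\lambda}=\frac{1-\kappa_L(\lambda)}{\lambda}.\qquad\blacksquare$$

Without the terms $a_r$, the function $g_L$ is a digamma correction of the kind used in [5].

We now define the estimator. Put $n=N/2$ and $J=\lceil\log_2n\rceil$. Draw $\nu\sim\operatorname{Poi}(n)$, and let $N_A$ count the points in $A$ among the first $\nu$ samples. We analyze this Poisson sample as if the supply of samples were unlimited; the event $\nu>N$ is treated in Theorem 4.

For a sequence $g$, write $\tilde g(i)=E\,g(\operatorname{Bin}(i,1/2))$. For a cell of level $j$, put $L_j=L+(J-j)_+$ and

$$T_A=g_{L_j}(N_{A_0})+g_{L_j}(N_{A_1})-2\tilde g_{L_j}(N_A),\qquad \hat H_L=-\frac1n\sum_AT_A .$$

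Thus $T_A$ compares the observed split with a fair random split of the same points. It vanishes when $N_A\le1$, so the sum is almost surely finite.

Let $x_A\le y_A$ be the masses of the two halves of $A$, and set

$$\Delta_A(t)=\min(t-x_A,\;y_A-t)_+ .$$

Taylor's formula gives $\phi(x_A)+\phi(y_A)-2\phi((x_A+y_A)/2)=\int\phi''\Delta_A$. Apply this to $f$ and to $F(n\,\cdot)$, noting that $E\tilde g_L(\operatorname{Poi}(\lambda))=F(\lambda/2)$. We obtain

$$\delta_A=\int_0^\infty\Delta_A(t)\frac{dt}t,\qquad \frac{ET_A}{n}=\int_0^\infty\big(1-\kappa_{L_j}(nt)\big)\Delta_A(t)\frac{dt}t. \tag{1}$$

In particular, $0\le ET_A\le n\delta_A$.

*Lemma 2 (Variance Bound):*

$$\|\hat H_L-E\hat H_L\|_4\le Ce^{L/16}v^{1/4}/\sqrt n ,$$

and $E\hat H_L$ may be computed term by term.

*Proof:* Let $S_\ell$ be the sum of $T_A$ over levels $j<\ell$, where $\ell\ge J$. Put $\xi=S_\ell-ES_\ell$. Let $D$ be the change in $S_\ell$ when an independent point $X\sim P$ is added.

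The Poisson Poincaré inequality [12, Ch. 18] bounds the variance of a functional by $n$ times the mean square of its change under this addition. Applying it to $\xi$ and to $\xi^2$ gives

$$E\xi^4\le nE(2\xi D+D^2)^2+(nED^2)^2\le8n\|\xi\|_4^2\|D\|_4^2+3n^2\|D\|_4^4 .$$

Hence $\|\xi\|_4\le3\sqrt n\,\|D\|_4$.

Let $n_j$ be the count, before the addition, in the level-$j$ cell containing $X$. Then

$$D=\sum_{j<\ell}\big[u_{L_j}(n_{j+1})-\tilde u_{L_j}(n_j)\big].$$

Write $u_L=h-z_L$, where $h(i)=\sum_{r=1}^i1/r$ and $z_L(i)=\sum_{r=1}^ia_r/r$. From $h(i)=\int_0^1(1-s^i)(1-s)^{-1}ds$ we find

$$(h-\tilde h)(i)=\sum_{r=1}^i\frac{2^{-r}}r .$$

This is zero at $i=0$ and lies in $[\log2-2^{-i},\log2]$. The contribution of $h$ to $D$ is

$$h(n_\ell)-h(\nu)+\sum_{j<\ell}(h-\tilde h)(n_j).$$

By Lemma 1, both $z_L(i)$ and $\tilde z_L(i)$ are within $e^{L/16}(3/4)^i$ of $z_L(\infty)$. So the contribution of $z_{L_j}$ at level $j$ is at most $2e^{L_j/16}(3/4)^{n_{j+1}}$ in absolute value. It is zero if $n_j=0$. With $Y=\#\{j\ge J:n_j\ge1\}$, it follows that

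$$|D|\le h(n_\ell)+|J\log2-h(\nu)|+3\sum_{j<J}e^{L_j/16}(3/4)^{n_{j+1}}+3e^{L/16}Y. \tag{2}$$

We bound the four terms in $L^4$. The first tends to zero as $\ell\to\infty$, by dominated convergence. The second is $O(1)$, because $E[(1+\nu)/n]\le2$ and $E[n/(1+\nu)]\le1$. For the third,

$$E(3/4)^{4n_j}\le\sum_{A\text{ of level }j}P(A)e^{-nP(A)/2}\le2^j/n .$$

Since $e^{1/16}<2^{1/4}$, the sum in (2) has norm at most $Ce^{L/16}$.

For the fourth, the set $\{p_{J+t}>2^{2t/3}\}$ has volume at most $2^{-2t/3}$. So for integers $t\ge0$,

$$\Pr(Y>t)\le E\min\{1,2^{-t}p_{J+t}(X)\}\le2\cdot2^{-t/3}+\Pr\big(p(X)>2^{t/3}\big).$$

Thus $EY^4\le Cv$.

Finally, $S_\ell$ converges almost surely, and $ES_\ell$ converges by (1). The uniform $L^4$ bound gives convergence of the means, and Fatou's lemma completes the proof. ∎

*Lemma 3 (Bias Bound):* Let $j(A)$ be the level of $A$. The bias $B_L=E\hat H_L-H(p)$ equals

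$$B_L=\sum_A\int_0^\infty\kappa_{L_{j(A)}}(nt)\,\Delta_A(t)\frac{dt}t , \tag{3}$$

and therefore

$$0\le B_L\le\sum_A\min\Big\{\delta_A,\ \frac{C}{nL_{j(A)}}\Big\}.$$

*Proof:* Equation (3) follows from (1). The first bound in the minimum uses $\kappa_L\le1$. The second uses $\Delta_A(t)\le t$ and $\int_0^\infty\kappa_L\le C/L$. ∎

The bias is never negative, so $L$ can be chosen by a minimum. Define

$$\hat H=\min_{1\le L\le\log N}\big(\hat H_L+t_L\big),\qquad t_L=e^{L/4}/\sqrt n,$$

with $L$ an integer. If $\nu>N$, set $\hat H=0$ instead.

*Theorem 4 (Oracle Inequality):* For every $d$ and every density on $[0,1)^d$ with $v(p)<\infty$,

$$\|\hat H-H(p)\|_2\le C\min_{0\le k\le N^2}\Big\{\varepsilon_k(p)+\frac{k}{N\log(e+k^2/N)}\Big\}+C\sqrt{\frac{v(p)}N}. \tag{4}$$

Against regular histograms, the same estimator satisfies

$$\|\hat H-H(p)\|_2\le C\inf_{\ell\ge0}\Big\{H(p_\ell)-H(p)+\frac{2^\ell}{N\log N}\Big\}+C\sqrt{\frac{v(p)}N}. \tag{5}$$

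*Proof:* In the Poisson model, let $\xi_L=\hat H_L-E\hat H_L$ and $Z=\max_L(|\xi_L|-t_L)_+$. Since $B_L\ge0$,

$$-Z\le\hat H-H(p)\le\min_L(B_L+2t_L)+Z .$$

By Lemma 2,

$$EZ^2\le\sum_L\frac{E\xi_L^4}{t_L^2}\le\frac{Cv}n\sum_Le^{-L/4}\le\frac{Cv}n .$$

The event $\nu>N$ has probability at most $e^{-N/6}$, and on it the error is at most $v^{1/4}$. Hence

$$\|\hat H-H(p)\|_2\le\min_L(B_L+2t_L)+C\sqrt{v/N}. \tag{6}$$

For (4), take $L=\lfloor\min\{\log(e+k^2/N),\log N\}\rfloor$. This is at least $c\log(e+k^2/N)$ for $k\le N^2$. Lemma 3 gives $B_L\le\varepsilon_k(p)+Ck/(nL)$, and

$$t_L\le\frac{(e+k^2/N)^{1/4}}{\sqrt n}\le\frac C{\sqrt N}+\frac{Ck}{N\log(e+k^2/N)} .$$

For (5), Lemma 3 gives

$$B_L\le H(p_\ell)-H(p)+C\sum_{j<\ell}\frac{2^j}{nL_j}.$$

If $2^\ell\le N^{4/5}$, take $L=1$; then $L_j\ge c\log N$ for all $j<\ell$. Otherwise take $L=\lfloor\log N\rfloor$; then $t_L\le CN^{-1/4}\le C2^\ell/(N\log N)$. ∎

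To recover the kernel setting of [17], shift the data by a vector $\theta$ modulo one, apply $\hat H$, and average over $\theta\in[0,1)^d$. Call the result $\bar H$. Applied to $\hat H_L$, this averaging gives a sum over dyadic scales of step-kernel estimators of the type considered in [17]. Let $K_w$ be the uniform kernel on a centered cube of side $w$.

*Corollary 5 (All Kernel Widths):* If $v(p)<\infty$, then

$$\|\bar H-H(p)\|_2\le C2^d\inf_{0<w\le1}\Big\{H(p*K_w)-H(p)+\frac1{w^dN\log N}\Big\}+C\sqrt{\frac{v(p)}N}.$$

*Proof:* On the torus, the smoothing error at width $w$ is

$$\Gamma(w)=w^{-d}\int\operatorname{Ent}\big(s+[0,w)^d\big)\,ds .$$

Wrapping a density onto the torus cannot increase its entropy, so $\Gamma(w)\le H(p*K_w)-H(p)$.

Choose $w'=2^{-i}\in(w/2,w]$. Monotonicity of $\operatorname{Ent}$ gives $\Gamma(w')\le2^d\Gamma(w)$. For $\ell=di$, the average over shifts of $H(p_\ell)-H(p)$ is $\Gamma(w')$. Shifts change neither $H$ nor $v$, so (5) and Minkowski's inequality give the result. ∎

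For example, fix one of the Lipschitz balls of [6], with smoothness $0<s\le2$ measured in $L^q$, $2\le q<\infty$, and sufficiently large radius. On this ball $v$ is bounded, and $H(p*K_w)-H(p)=O(w^s)$ [6, Sec. 3.1]. The error of $\bar H$ is therefore

$$O\big((N\log N)^{-s/(s+d)}+N^{-1/2}\big).$$

This is the minimax rate established in [6]. Here it is attained without knowledge of $s$, $q$, or the radius.

The sign of the bias also gives one-sided inference with no moment assumption (compare [13]). Stop the sum defining $\hat H_L$ at level $\ell\ge J$. Its mean is still at least $H(p)$, and (2) bounds its centered $L^4$ norm by $Ce^{L/16}\ell/\sqrt n$ for every $P$. Adding $C\alpha^{-1/4}e^{L/16}\ell/\sqrt n$, and reporting zero if $\nu>N$, yields a distribution-free upper confidence bound of level $1-\alpha$.

We next show that (4) is sharp. One pair of priors will serve for both of our lower bounds.

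*Lemma 6 (Matching Moments):* Let $L\ge1$ be an integer and $0<\beta\le\gamma/2$. There are probability measures $\pi_0$ on $\{\beta\}\cup[\gamma,L^2\gamma]$ and $\pi_1$ on $\{0\}\cup[\gamma,L^2\gamma]$ whose moments agree through order $L$. Each gives mass at most $7\beta/\gamma$ to $[\gamma,L^2\gamma]$, their common mean is at most $4L\beta$, and

$$\int f\,d\pi_1-\int f\,d\pi_0\ge\frac\beta{25}\log\Big(1+\frac\gamma\beta\Big).$$

*Proof:* Define a signed measure $\sigma$ by the partial fraction expansion

$$\sum_x\frac{\sigma(x)}{x+t}=\frac1t\cdot\frac\beta{\beta+t}\prod_{i=1}^L\frac{i^2\gamma}{i^2\gamma+t}.$$

The right side is $O(t^{-L-2})$ at infinity, so the moments of $\sigma$ of orders $0,\dots,L$ vanish. Computing residues gives $\sigma(0)=1$, $\sigma(\beta)<0$, and

$$|\sigma(i^2\gamma)|=\frac\beta{i^2\gamma-\beta}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac{4\beta}{i^2\gamma}.$$

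These last masses sum to at most $7\beta/\gamma$. The positive and negative parts of $\sigma$ thus have a common total mass in $[1,9/2]$. Normalize them to obtain $\pi_1$ and $\pi_0$, respectively. The bounds on mass and mean follow.

We have $\int_0^Tt(x+t)^{-1}dt=T-x\log(x+T)+f(x)$. Sum this against $\sigma$ and let $T\to\infty$. Since the moments of orders zero and one vanish,

$$\sum_x\sigma(x)f(x)=\int_0^\infty\frac\beta{\beta+t}\prod_{i=1}^L\frac{i^2\gamma}{i^2\gamma+t}\,dt .$$

For $t\le\gamma$ the product is at least $e^{-\pi^2/6}$, which gives the last claim. ∎

We use the standard method of two priors [18, Sec. 2.7]. Suppose that under each prior, with probability tending to one, the density lies in the class and its entropy is within $o(\Delta)$ of a constant. Suppose that the two constants differ by $\Delta$, and that the two laws of the data are within $1/2$ in total variation. Then the minimax root mean-square error is at least $c\Delta$ for large $N$.

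The data may be replaced by a Poisson process of intensity $2N\tilde p$, where $\int\tilde p\ge1$. With probability tending to one this process has at least $N$ points, and $N$ of them chosen at random form a sample from $\tilde p/\int\tilde p$.

*Theorem 7 (Sharpness):* Let $\mathcal S(k,\varepsilon)$ be the set of densities with $p\le2$ and $\varepsilon_k(p)\le\varepsilon$. For all sufficiently large $N$, uniformly in $1\le k\le N/\log N$ and $0\le\varepsilon\le\log2$,

$$\inf_{\hat T}\sup_{p\in\mathcal S(k,\varepsilon)}\|\hat T-H(p)\|_2\asymp\varepsilon+\frac k{N\log(e+k^2/N)}+\frac1{\sqrt N},$$

where the infimum is over all estimators. The single estimator $\hat H$ attains all of these rates.

*Proof:* The upper bound is (4). We bound the risk below by each term separately.

For $N^{-1/2}$, compare two densities whose only uneven split is the first, with $P(A_0)=1/4$ and $1/4+c/\sqrt N$.

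For $\varepsilon$, give the two halves of each level-$j$ cell the heights $1\pm\theta$, in independent random order. Choose $\theta$ so that the entropy is $-\varepsilon$. The law of the sample is within $N^22^{-j}$ in total variation of that of a uniform sample. Let $j\to\infty$.

For the middle term we may assume $k\ge\sqrt N$. Put $L=\lceil L_0+4\log(k^2/N)\rceil$, with $L_0$ a large constant. Choose a level whose number of cells $R$ satisfies

$$\lambda_*\equiv2N/R\in(L/20,L/10].$$

Then $k\le R$ for large $N$. Apply Lemma 6 with $\gamma=\lambda_*/(2L^2)$ and $\beta=\gamma/2$.

Give each of the $R$ cells mass $1/R$, and make it active independently with probability $\rho=k/(2R)$. Under prior $i\in\{0,1\}$, the halves of an active cell have Poisson means $\lambda$ and $\lambda_*-\lambda$, with $\lambda\sim\pi_i$ drawn independently. All other splits are even. The density is at most two, and with probability tending to one at most $k$ cells are active.

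An active cell has gain

$$\frac{f(\lambda)+f(\lambda_*-\lambda)-2f(\lambda_*/2)}{2N}.$$

On $[0,\lambda_*/2]$, the function $f(\lambda_*-\lambda)$ exceeds its Taylor polynomial of degree $L$ by an amount in $[0,2^{1-L}\gamma]$. By Lemma 6, the two mean entropies therefore differ by at least $ck\gamma/N\ge ck/(NL)$. Their standard deviations are $O(\sqrt k\,L/N)$, which is of smaller order.

It remains to compare the data. Given the total count $t$ in an active cell, the probabilities of its splits are polynomials of degree at most $t$ in $\lambda$. Their averages under the two priors agree if $t\le L$. In an inactive cell, each split has conditional probability at least $2^{-t}$. The chi-square divergence for one cell is thus at most

$$\frac{2\rho^2}{1-\rho}\sum_{t>L}e^{-\lambda_*}\frac{(2\lambda_*)^t}{t!}\le4\rho^2e^{-L+(2e-1)\lambda_*}\le4\rho^2e^{-L/2}.$$

The sum over the independent cells is at most $(k^2/R)e^{-L/2}\le Le^{-L/4}$. For large $L_0$, the total variation distance is below $1/2$. ∎

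## III. Spacing Estimators and Sawtooth Densities

Let $d=1$. Given $M$ samples with order statistics $X_{(i)}$, set $X_{(i+M)}=X_{(i)}+1$. The circular $m$-spacing estimator is

$$\hat H^{(m)}_M=\frac1M\sum_{i=1}^M\log\big(X_{(i+m)}-X_{(i)}\big)+\psi(M)-\psi(m),$$

where $\psi$ is the digamma function. The next theorem compares our total error with the bias alone of this estimator.

*Theorem 8 (Comparison With Spacings):* Let $0<\eta\le1/2$ and $M=\lceil N\log N\rceil$. For every density on $[0,1)$ with $v(p)<\infty$, and every $1\le m<M$,

$$\|\hat H-H(p)\|_2\le C_\eta\big(E\hat H^{(m)}_M-H(p)\big)+C\,\frac{N^\eta+\sqrt{v(p)}}{\sqrt N}.$$

*Proof:* Let $Q$ be the quantile function, extended by $Q(u+1)=Q(u)+1$. For $0<\tau\le1$, the arc $W(u,\tau)=[Q(u),Q(u+\tau))$ has mass $\tau$. Define

$$b(\tau)=\frac1\tau\int_0^1\operatorname{Ent}(W(u,\tau))\,du=\int_0^1\log\frac{|W(u,\tau)|}\tau\,du-H(p).$$

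Then $b\ge0$ and $b(1)=-H(p)$. An arc of mass $\tau$ contains $\lfloor\tau/\tau'\rfloor$ consecutive arcs of mass $\tau'$, so

$$b(\tau')\le2b(\tau)\qquad(\tau'\le\tau). \tag{7}$$

*Step 1: the spacing bias.* The arc from a given sample to its $m$th successor is $W(U,\tau)$, with $U$ uniform and $\tau\sim\operatorname{Beta}(m,M-m)$ independent. Since $E\log\tau=\psi(m)-\psi(M)$, the bias is $Eb(\tau)$.

Let $\tau_0$ be the power of two in $(1/(8M),1/(4M)]$. Then $\Pr(\tau\ge\tau_0)\ge3/4$, and (7) gives

$$E\hat H_M^{(m)}-H(p)\ge\tfrac38\,b(\tau_0). \tag{8}$$

*Step 2: growth of $b$.* With $\omega(s)=\log\cosh(s/2)$ and $2\tau\le1$,

$$b(2\tau)-b(\tau)=\int_0^1\omega\Big(\log\frac{|W(u,\tau)|}{|W(u+\tau,\tau)|}\Big)du .$$

Divide the two arcs into four consecutive arcs of mass $\tau/2$, with lengths $l_1,\dots,l_4$. The ratio $(l_1+l_2)/(l_3+l_4)$ lies between $l_1/l_3$ and $l_2/l_4$. The integrand is therefore at most $\omega(\log(l_1/l_3))+\omega(\log(l_2/l_4))$.

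Convexity and $\omega(2s)\le4\omega(s)$ give $\omega(s+t)\le2\omega(s)+2\omega(t)$. It follows that $b(2\tau)-b(\tau)\le8[b(\tau)-b(\tau/2)]$, and so

$$b(2\tau)\le9b(\tau). \tag{9}$$

*Step 3: cells and arcs.* Put $I(\mu)=\sum_A\int_0^\mu\Delta_A(t)\,dt/t$. We claim that

$$I(\mu)\le C\,b(\min\{16\mu,1\}). \tag{10}$$

For $\mu\ge1/16$ this follows from $I(\mu)\le-H(p)$. Suppose $\mu<1/16$.

First consider cells of mass at most $7\mu$. The maximal ones are disjoint, and each lies in $W(u,14\mu)$ for a set of $u$ of measure at least $7\mu$. Superadditivity of $\operatorname{Ent}$ gives

$$\sum_{P(A)\le7\mu}\delta_A\le2b(14\mu).$$

Any other cell contributes to $I(\mu)$ only if one half has mass below $\mu$. It then contributes at most $\mu$, and its other half has mass above $6\mu$.

Consider those cells whose light half is on the left. Their light halves are disjoint. Each lies in $W(u,2\mu)$ for a set of $u$ of measure at least $\mu$. Let $r(u)$ count the light halves lying in $W(u,2\mu)$.

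The corresponding $r(u)$ heavy halves all contain the next arc $W'=W(u+2\mu,4\mu)$. They are therefore nested, with distinct dyadic lengths, each at least $|W'|$. Each light half has the length of its sibling, so

$$|W(u,2\mu)|\ge(2^{r(u)}-1)|W'|.$$

Thus $W'$ carries two thirds of the mass of $W(u,6\mu)$ on at most a fraction $2^{-r(u)}$ of its length. For $r\ge1$, the divergence of a Bernoulli$(2/3)$ law from any Bernoulli law with parameter at most $2^{-r}$ is at least $r/20$. By data processing,

$$\operatorname{Ent}(W(u,6\mu))\ge6\mu\,r(u)/20 .$$

Integrating over $u$ shows that there are at most $20b(6\mu)/\mu$ such cells. The same holds when the light half is on the right. Hence $I(\mu)\le2b(14\mu)+40b(6\mu)$, and (7) gives (10).

*Step 4: conclusion.* Take $L=\lceil\eta\log N\rceil$. At every level, $\kappa_{L_j}(nt)\le C_\eta(1+Mt)^{-4}$. By (3), (9), and (10),

$$B_L\le C_\eta\sum_{i\ge0}16^{-i}I(2^i\tau_0)\le C_\eta\sum_{i\ge0}(9/16)^i\,b(\tau_0)\le C_\eta b(\tau_0).$$

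Now apply (6) and (8). ∎

The sawtooth in [17] has regularly placed teeth of equal height. We now allow arbitrary positions, heights, and shapes. Let $\mathcal M(k,\Lambda)$ be the set of densities on $[0,1)$ that are bounded by $\Lambda$ and monotone on each piece of some partition into at most $k$ intervals.

*Theorem 9 (Sawtooth Densities):* Fix $0<\eta\le1/2$. Suppose that

$$N^{1/2+\eta}\le k\le N,\qquad2\le\Lambda\le N,\qquad\Lambda N/k\ge\log^2N .$$

For sufficiently large $N$, with constants depending only on $\eta$,

$$\inf_{\hat T}\sup_{p\in\mathcal M(k,\Lambda)}\|\hat T-H(p)\|_2\asymp\frac{k\log(\Lambda N/k)}{N\log N}.$$

The rate is attained by $\hat H$. The lower bound holds already for piecewise constant densities.

*Proof:* In (3), a cell of level $j$ contributes at most $\int_{x_A}^{y_A}\kappa_{L_j}(nt)\,dt$. Among the level-$j$ cells inside one monotone piece, the intervals $(x_A,y_A)$ are disjoint. At most $k$ cells straddle an endpoint of a piece, and always $y_A\le\Lambda2^{-j}$. So level $j$ contributes at most

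$$\min\{2^j,2k\}\cdot\min\{\Lambda2^{-j},\,C/(nL)\}.$$

The levels with $2^j\le k$, and those with $2^j\ge\Lambda nL$, give geometric sums bounded by $Ck/(nL)$. Each remaining level contributes at most $Ck/(nL)$. Taking $L=\lceil\eta\log N\rceil$ in (6), we obtain, for all $k\ge1$ and $\Lambda\ge2$,

$$\|\hat H-H(p)\|_2\le C_\eta\frac{k\log\big(e+\Lambda N(\log N)/k\big)}{N\log N}+C\,\frac{N^{\eta/4}+\log^2\Lambda}{\sqrt N}. \tag{11}$$

Under the stated conditions, this is the required upper bound.

For the lower bound, apply Lemma 6 with

$$L=\lceil6\log N\rceil,\qquad R=\lfloor\Lambda N/L\rfloor,\qquad\gamma=\frac1{10L},\qquad\beta=\frac{\gamma k}{100R}.$$

Our assumptions give $R/k\ge c(\Lambda N/k)^{1/2}\to\infty$, so $\beta\le\gamma/2$ for large $N$.

Divide $[0,1/2)$ into $R$ equal slots. Draw $\lambda_1,\dots,\lambda_R$ independently, all from $\pi_0$ or all from $\pi_1$. Let $\tilde p=R\lambda_i/N$ on slot $i$ and $\tilde p=2$ on $[1/2,1)$. Put

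$$s=\int\tilde p=1+\frac1{2N}\sum_i\lambda_i,\qquad p=\tilde p/s .$$

Then $p\le\Lambda$. The expected number of slots with $\lambda_i\ge\gamma$ is at most $0.07k$, and all other slots share one height. With probability tending to one, $p$ is constant on each of at most $k$ intervals.

We have $H(p)=\log s-V/s$, where

$$V=\int\tilde p\log\tilde p=\log2+\frac1{2N}\sum_i\big[f(\lambda_i)+\lambda_i\log(R/N)\big].$$

By Lemma 6, the mean of $s$ is the same under both priors and lies in $[1,2]$. The means of $V$ differ by at least

$$\frac{R\beta}{50N}\log\Big(1+\frac\gamma\beta\Big)\ge c\,\frac{k\log(\Lambda N/k)}{N\log N}.$$

Each slot contributes $O(\log^2N/N)$ to $s$ and to $V$, and departs from a fixed value with probability $O(k/R)$. Both standard deviations are therefore $O(\sqrt k\log^2N/N)$. Since $|EV|=O(\log N)$, the entropy is within $O_P(\sqrt k\log^3N/N)$ of $\log Es-EV/Es$. This deviation is negligible compared with the separation.

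Finally, the count in slot $i$ is $\operatorname{Poi}(\lambda_i)$, which may be generated by thinning a $\operatorname{Poi}(L/10)$ count. When the latter is at most $L$, moment matching makes the two laws agree. Given the counts, the positions are uniform within slots under both priors. The total variation distance is thus at most

$$R\Pr\big(\operatorname{Poi}(L/10)>L\big)\le N^2e^{-L/2}\le1/N.\qquad\blacksquare$$

For fixed $\Lambda$ and $k=N^a$ with $1/2<a<1$, the rate in Theorem 9 is $k/N$. On $k$ known bins of equal width it is $O(k/(N\log N))$ [10], [20]. Thus the logarithmic gain is lost when the jump positions are unknown. This is consistent with Theorem 4, since one jump can produce an uneven split at each of about $\log N$ scales.

The example of [17] has $k=2N$ and $\Lambda=2$, outside the range of our lower bound. There (11) gives error $O(\log\log N/\log N)$, uniformly over the positions and shapes of the teeth.

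## IV. Conclusion

Summing downward-biased estimates of the entropy gains over all dyadic scales removes the need to choose a kernel width. Under a fourth logarithmic moment, the resulting estimator competes with the best sparse multiscale approximation to each density, at a cost that is minimax optimal in the range of Theorem 7. In one dimension it also recovers the local adaptivity of spacing estimators, with a logarithmically larger effective sample size.

We have not optimized the constants or tested the estimator numerically. Our parametric term involves $v(p)$, where the efficient bound would involve only the variance of $\log p(X)$. The exact sawtooth rate is not determined here for $k$ near $\sqrt N$, or for fixed $\Lambda$ and $k$ beyond order $N/\log^2N$.
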